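# A Short Proof of the Optimality-Gap Bound for Over-the-Air Federated Edge Learning, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Over-the-air federated edge learning* (Air-FEEL) trades exact gradient aggregation for fast communication. The main theorem of Cao, Zhu, Xu, Wang, and Cui (2021) bounds the resulting optimality gap by the bias and *mean squared error* (MSE) of the aggregation. This paper gives a short proof of that bound in corrected form. A correction is unavoidable, since quadratic examples refute both the printed gradient-variance coefficient and, at large learning rates, the printed contraction factor. We change only these two constants and keep the whole range of learning rates. The proof writes smoothness as a completed square and uses convexity of the squared norm once. It covers every learning rate below $2/L$, where $L$ is the smoothness constant, and removes one of the two bias terms. The new variance coefficient is optimal for every choice of channel gains and powers. The contraction factor equals the printed one for learning rates up to $1/L$.

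**Index Terms**—Federated learning, over-the-air computation, biased stochastic gradient descent, Polyak-Łojasiewicz inequality.

## I. Introduction

When wireless devices train a model together, uploading their gradients can take longer than computing them. Over-the-air computation [2] lets the channel add the gradients, so that all devices can transmit at once [3], [4]. The server then receives a distorted average, and the designer needs to know how the distortion affects training.

Cao *et al.* [1, Theorem 1] addressed this question for smooth losses satisfying the *Polyak-Łojasiewicz* (PL) inequality. Their bound is a discounted sum of the per-round bias and MSE, and it is the basis of their power control policies. It is stated for learning rates $\eta\le 2/(2+L)$, a range that reappears in recent work [5]. A related bound in [6, Corollary 2] uses the smaller range $\eta\le1/(2+L)$.

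In optimization, linear convergence under the PL inequality goes back to Polyak [7] (see also [8]). Friedlander and Schmidt [9, Lemma 2.1] treated gradient errors at $\eta=1/L$, where the cross term between gradient and error cancels. The closest earlier work, and the shortest argument we know for a bound of this type, is that of Ajalloeian and Stich [10, Lemma 2 and Theorem 6]. They separate bias from noise for $\eta\le1/L$. A similar descent inequality is used in [11], and more general error models are compared in [12]. For exact gradients, sharper rates were recently obtained by Cortild and Ketels [13].

Two obstacles prevent one from reading the theorem of [1] off these results. Its range extends beyond $1/L$ whenever $L>2$, and **it is false as printed**. We therefore prove a corrected statement and show why the printed constants cannot be kept. The contributions are as follows.

- **Short proof:** One three-line estimate handles arbitrary aggregation errors and all $0<\eta<2/L$. It yields the bound of [1] with two constants corrected and one term deleted. No external result is used.
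- **Necessity of the corrections:** We refute each of the two printed constants separately and show that our variance coefficient is optimal. For $\eta\le1/L$ and time-invariant gains, our theorem gives the printed inequality for exactly those parameters for which it is valid.
- **Consequences for power control:** For $\eta\le1/L$ and at least two devices, the objectives minimized in [1] remain valid upper bounds, up to terms independent of the powers.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $(x)^+=\max\{x,0\}$. Expectation given the history before round $n$ is $\mathbb E_n$, and $\mathrm{Var}_n[\mathbf x]=\mathbb E_n\|\mathbf x-\mathbb E_n\mathbf x\|^2$. Sums over $k$ run from $1$ to $K$, and sums over $n$ from $1$ to $N$.

## II. System Model

### A. Learning Model

A server and $K$ devices minimize a differentiable loss $F:\mathbb R^q\to\mathbb R$ with minimum value $F^\star$. In round $n$, device $k$ computes a gradient estimate $\mathbf g_k^{(n)}$ at $\mathbf w^{(n)}$ from a mini-batch of size $m_b$. The server receives the average $\bar{\mathbf g}^{(n)}=\frac1K\sum_k\mathbf g_k^{(n)}$ with an error $\boldsymbol\varepsilon^{(n)}$, and sets

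$$
\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\,\hat{\mathbf g}^{(n)},\qquad \hat{\mathbf g}^{(n)}=\bar{\mathbf g}^{(n)}+\boldsymbol\varepsilon^{(n)}. \tag{1}
$$

### B. Basic Assumptions on Learning Model

We state the three assumptions in the form in which the proof in [1] uses them. The coordinatewise bounds used there imply ours with $L=\max_iL_i$.

**Assumption 1** (Smoothness). There is $L>0$ such that, for all $\mathbf w$ and $\mathbf d$,

$$
F(\mathbf w+\mathbf d)-F(\mathbf w)\le\nabla F(\mathbf w)^T\mathbf d+\frac L2\|\mathbf d\|^2=\frac{\|\nabla F(\mathbf w)+L\mathbf d\|^2-\|\nabla F(\mathbf w)\|^2}{2L}. \tag{2}
$$

**Assumption 2** (PL inequality). There is $\delta>0$ such that $\|\nabla F(\mathbf w)\|^2\ge2\delta(F(\mathbf w)-F^\star)$ for all $\mathbf w$.

**Assumption 3** (Variance bound). Given the history, the $K$ local estimates are independent, with $\mathbb E_n\mathbf g_k^{(n)}=\nabla F(\mathbf w^{(n)})$ and $\mathrm{Var}_n[\mathbf g_k^{(n)}]\le\|\boldsymbol\sigma\|^2/m_b$.

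### C. Over-the-Air Aggregation

Given the channel magnitude $h_k^{(n)}$ and the power factor $p_k^{(n)}$, call $a_k^{(n)}=h_k^{(n)}\sqrt{p_k^{(n)}}$ the *gain* of device $k$. The over-the-air estimate and its error are

$$
\hat{\mathbf g}^{(n)}=\frac1K\Big(\sum_ka_k^{(n)}\mathbf g_k^{(n)}+\mathbf z^{(n)}\Big),\qquad
\boldsymbol\varepsilon^{(n)}=\frac1K\Big(\sum_k(a_k^{(n)}-1)\mathbf g_k^{(n)}+\mathbf z^{(n)}\Big). \tag{3}
$$

The receiver noise $\mathbf z^{(n)}$ has mean zero and variance $\sigma_z^2$ per coordinate. It is independent of the history and of the local estimates.

## III. Convergence Analysis

In this section, we first recall the claim of [1] and state the corrected theorem. We then show that both corrections are needed.

### A. Optimality Gap versus Aggregation Errors

Let $\Delta^{(n)}=\mathbb E[F(\mathbf w^{(n)})]-F^\star$ be the expected optimality gap. Define the squared bias, the MSE, and the variance of the received gradient by

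$$
\beta^{(n)}=\mathbb E\big\|\mathbb E_n\boldsymbol\varepsilon^{(n)}\big\|^2,\qquad M^{(n)}=\mathbb E\|\boldsymbol\varepsilon^{(n)}\|^2,\qquad V^{(n)}=\mathbb E\,\mathrm{Var}_n[\hat{\mathbf g}^{(n)}].
$$

As in [1], the bias is a mean over the sampling and receiver noise of the current round. Since it depends on $\mathbf w^{(n)}$, its square is then averaged over the history. We take these quantities and $\Delta^{(1)}$ to be finite.

Theorem 1 of [1] assumes

$$
m_b=N,\qquad 0<\eta\le\frac2{2+L}\le\frac1\delta, \tag{4}
$$

and asserts

$$
\begin{aligned}
\Delta^{(N+1)}\le{}&\sum_n\frac{C^{N-n}}2\beta^{(n)}+C^N\Delta^{(1)}\\
&+\sum_n\frac{C^{N-n}}2\left(\rho^{(n)}\frac{\eta^2L\|\boldsymbol\sigma\|^2}{NK^2}+\eta^2L^2\beta^{(n)}+\eta^2LM^{(n)}\right)
\end{aligned}\tag{5}
$$

with the *printed constants* $C=1-\delta\eta$ and $\rho^{(n)}=1/(2\delta)$. (We have omitted a stray inequality sign inside the printed formula.)

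To state the corrected result, reflect the learning rate about $1/L$ when it exceeds $1/L$:

$$
\gamma=\min\{\eta,\ 2/L-\eta\}.
$$

**Theorem 1** (Optimality gap with a fixed learning rate). *Let Assumptions 1–3 hold, and set $C=1-\delta\gamma$.*

*1) If $0<\eta<2/L$ and $\delta\gamma\le1$, then for arbitrary aggregation errors,*

$$
\Delta^{(N+1)}\le C^N\Delta^{(1)}+\sum_n\frac{C^{N-n}}2\left(\frac{\eta^2}{\gamma}\beta^{(n)}+\eta^2LV^{(n)}\right). \tag{6}
$$

*2) In particular, under (3) and (4), inequality (5) holds with this $C$ and*

$$
\rho^{(n)}=\sum_k\big(2a_k^{(n)}-1\big)^+, \tag{7}
$$

*even after the term $\eta^2L^2\beta^{(n)}$ is deleted.*

*Proof:* See Appendix A. ∎

**Remark 1.** The theorem and its proof compare with earlier work as follows.

- **The printed contraction factor is retained for $\eta\le1/L$.** In this case $\gamma=\eta$. This covers the whole range (4) when $L\le2$. For every $L$, it covers the range $\eta\le1/(2+L)$ that the argument of [1] needs for its step $1-\eta-\eta L/2\ge1/2$.

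- **One convexity step replaces all cross-term estimates.** The argument of [1] expands the descent inequality, bounds a second moment, estimates two cross terms, and absorbs the remainders into the descent term. We leave the square unexpanded, because the mean of the vector inside it is already a convex combination. The completed square (2) is standard and appears, for example, in [13, Lemma 2.1].

- **No relaxation of the learning rate is needed.** For $\eta\le1/L$, our one-round recursion is that of [10], and we claim neither a new inequality nor an appreciably shorter proof on that subrange. However, the proof in [10] replaces $L\eta^2$ by $\eta$, so it would need a further argument to cover (4). Our proof has no such step and treats the whole range at once.

- **The MSE form extends beyond the model (3).** Assumption 3 gives $\mathrm{Var}_n[\bar{\mathbf g}^{(n)}]\le\|\boldsymbol\sigma\|^2/(m_bK)$. If the error is conditionally uncorrelated with $\bar{\mathbf g}^{(n)}$, their variances add, so (6) gives (5) under (4) with $\rho^{(n)}=K$. For any error, the variance of the sum is at most twice the sum of the variances. This gives (5) with $\rho^{(n)}=2K$ and $M^{(n)}$ doubled.

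Since the proof works one round at a time, it also covers diminishing learning rates.

**Corollary 1** (Optimality gap with varying learning rates). *Under Assumptions 1–3, let round $n$ use $\eta^{(n)}\in(0,2/L)$. Define $\gamma^{(n)}$ accordingly, and suppose $C^{(n)}=1-\delta\gamma^{(n)}\ge0$. Then (6) holds with $\eta^{(n)},\gamma^{(n)}$ in the $n$-th summand, with $\prod_{i=1}^NC^{(i)}$ in place of $C^N$, and with $\prod_{i=n+1}^NC^{(i)}$ in place of $C^{N-n}$.*

*Proof:* Iterate (9) in Appendix A with the parameters of each round. ∎

### B. Necessity of the Corrections

The printed constants fail even when the aggregation is perfect.

**Proposition 1** (Failure of the printed constants). *There are problems satisfying Assumptions 1–3 and (4), with $\boldsymbol\varepsilon^{(n)}=\mathbf 0$, that show the following.*

*1) For every $K$ and $N$, inequality (5) with the printed constants fails at $L=\delta=1$ and $\eta=1/2$, where $\gamma=\eta$.*

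*2) For every $L>2$ and a suitable $\delta$, inequality (5) with $C=1-\delta\eta$ fails at $\eta=2/(2+L)$, whatever $\rho^{(n)}$ is.*

*Proof:* See Appendix B. ∎

**Proposition 2** (Optimality of the variance coefficient). *Fix any gains, any $\sigma_z$, any $0<\delta\le L$, and any $\eta>0$. There is a problem with $N=m_b=1$ and $\|\boldsymbol\sigma\|=1$ for which (5) is an equality with the coefficient (7).*

*Proof:* See Appendix C. ∎

**Remark 2.** Fix $\delta\le L$ and $\eta\le1/L$ satisfying (4), and fix gains that do not depend on $n$. By Theorem 1 and Proposition 2, the printed inequality holds for all problems and all $N$ **if and only if**

$$
2\delta\sum_k(2a_k-1)^+\le1 .
$$

The coefficient (7) accounts for two facts missed in [1]. Averaging $K$ independent estimates divides their variance by $K$ rather than $K^2$. Also, the error in (3) contains the same sampling noise as $\bar{\mathbf g}^{(n)}$, so the two are generally correlated.

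## IV. Implications for Power Control Optimization

We now check that the corrections preserve the design objectives of [1]. Assume (4), $\eta\le1/L$, and $K\ge2$. As in that paper, also assume $\|\nabla F(\mathbf w^{(n)})\|\le G^{(n)}$. Drop the round index and put $v=\|\boldsymbol\sigma\|^2/m_b$. Then (3) gives

$$
\beta\le\frac{G^2}{K^2}\Big(\sum_ka_k-K\Big)^2,\qquad V\le\frac{v\sum_ka_k^2+q\sigma_z^2}{K^2}. \tag{8}
$$

We substitute (8) into (6) and compare weights, omitting the common factor $C^{N-n}/2$.

*Case I (no unbiasedness constraint).* Use $a_k^2\le2(a_k-1)^2+2$. The weights of $(\sum_ka_k-K)^2$ and $\sum_k(a_k-1)^2$ become $\eta G^2/K^2$ and $2\eta^2Lv/K^2$. They are at most the respective weights $(1+\eta^2L^2)G^2/K^2$ and $\eta^2L(G^2+v)/K$ in [1, Proposition 1].

*Case II (unbiased aggregation).* The constraint $\sum_ka_k=K$ gives $\beta=0$ and $\sum_ka_k^2=\sum_k(a_k-1)^2+K$. The weight of $\sum_k(a_k-1)^2$ becomes $\eta^2Lv/K^2$, which is at most the weight $\eta^2L(G^2+v)/K^2$ in [1, Proposition 2].

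In both cases, the objective minimized in [1] still bounds the optimality gap after a power-independent constant is added.

## V. Conclusion

We derived a corrected form of the Air-FEEL optimality-gap bound from a completed square and one use of convexity. The result covers all the original learning rates, needs only one bias term, and has an optimal variance coefficient.

One question is not settled here. We do not claim that $1-\delta\gamma$ is the best contraction factor for $\eta>1/L$. Appendix B rules out the printed factor when $L\eta>2-\delta/L$. For $1<L\eta\le2-\delta/L$, that factor is valid for exact, $L$-Lipschitz gradients by [13, Theorem 3.1]. We have not determined where in this window it survives aggregation errors.

## Appendix

### A. Proof of Theorem 1

*Part 1).* Fix a round, and write $\mathbf u=\nabla F(\mathbf w^{(n)})$, $\mathbf b=\mathbb E_n\boldsymbol\varepsilon^{(n)}$, and $\hat{\mathbf g}=\hat{\mathbf g}^{(n)}$, so that $\mathbb E_n\hat{\mathbf g}=\mathbf u+\mathbf b$. By the definition of $\gamma$, we have $0<L\gamma\le1$ and $1-L\eta=\pm(1-L\gamma)$. Hence

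$$
\begin{aligned}
2L\,\mathbb E_n\big[F(\mathbf w^{(n+1)})-F(\mathbf w^{(n)})\big]
&\le\mathbb E_n\|\mathbf u-L\eta\hat{\mathbf g}\|^2-\|\mathbf u\|^2\\
&=\Big\|(1-L\gamma)(\pm\mathbf u)+L\gamma\Big(-\frac\eta\gamma\mathbf b\Big)\Big\|^2-\|\mathbf u\|^2+L^2\eta^2\,\mathrm{Var}_n[\hat{\mathbf g}]\\
&\le-L\gamma\|\mathbf u\|^2+\frac{L\eta^2}\gamma\|\mathbf b\|^2+L^2\eta^2\,\mathrm{Var}_n[\hat{\mathbf g}].
\end{aligned}
$$

The first line is (2), the second splits a second moment into squared mean and variance, and the third is convexity of $\|\cdot\|^2$. Dividing by $2L$, applying Assumption 2, and taking expectations gives

$$
\Delta^{(n+1)}\le C\Delta^{(n)}+\frac12\left(\frac{\eta^2}\gamma\beta^{(n)}+\eta^2LV^{(n)}\right). \tag{9}
$$

Since $C\ge0$, iterating (9) proves (6).

*Part 2).* Condition (4) gives $\eta<2/L$ and $\delta\gamma\le\delta\eta\le1$, so Part 1 applies. It also gives $\eta\ge\eta^2$ and $2/L-\eta\ge2\eta/L\ge\eta^2$. Thus $\eta^2/\gamma\le1$.

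By independence in (3) and the identity $a^2-(a-1)^2=2a-1$,

$$
\mathrm{Var}_n[\hat{\mathbf g}^{(n)}]-\mathrm{Var}_n[\boldsymbol\varepsilon^{(n)}]=\frac1{K^2}\sum_k\big(2a_k^{(n)}-1\big)\mathrm{Var}_n[\mathbf g_k^{(n)}]\le\rho^{(n)}\frac{\|\boldsymbol\sigma\|^2}{NK^2}. \tag{10}
$$

Therefore $V^{(n)}\le M^{(n)}+\rho^{(n)}\|\boldsymbol\sigma\|^2/(NK^2)$. Substituting these two bounds into (6) finishes the proof. ∎

### B. Proof of Proposition 1

Take $q=1$ and the sample loss $f(w,\tau)=\frac L2w^2+\tau w$, with mini-batches drawn with replacement. Call a device *noisy* if its two samples are $\tau=1$ and $\tau=-1$, and *quiet* if both are $0$. Then $F(w)=\frac L2w^2$, and Assumptions 1–3 hold for every $0<\delta\le L$ with $\sigma=1$. The local variance is $1/m_b$ at a noisy device and $0$ at a quiet one. In both parts, let all gains be $1$ and let $\sigma_z=0$, so that $\beta^{(n)}=M^{(n)}=0$.

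*Part 1).* Let all devices be noisy, with $L=\delta=1$, $\eta=1/2$, $m_b=N$, and $w^{(1)}=0$. The sampling noise of the last round alone gives

$$
\Delta^{(N+1)}\ge\frac{\eta^2}{2NK}=\frac1{8NK}.
$$

Here $C=1/2$, so $\sum_nC^{N-n}/2<1$. For a constant $\rho>0$, the right side of (5) is therefore strictly less than $\rho/(4NK^2)$. Thus (5) fails whenever $\rho\le K/2$, which includes the printed value $\rho=1/2$. For $K\ge2$, it also includes the value $\rho=1$ found in the last recursion of the proof in [1].

*Part 2).* Let all devices be quiet, so that we may take $\sigma=0$, and let $w^{(1)}=1$. Then $\Delta^{(N+1)}=(1-L\eta)^{2N}\Delta^{(1)}$, while the printed bound is $(1-\delta\eta)^N\Delta^{(1)}$. Since

$$
(1-L\eta)^2-(1-\delta\eta)=L\eta\,(L\eta-2+\delta/L),
$$

the bound fails when $L\eta>2-\delta/L$. At $\eta=2/(2+L)$, this condition reads $\delta>4L/(2+L)$. For $L>2$ we can choose

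$$
\frac{4L}{2+L}<\delta<\frac{2+L}2<L,
$$

and then (4) holds. For example, $L=10$, $\delta=4$, and $\eta=1/6$ give a true factor of $4/9$ against a printed factor of $1/3$. Adding a second coordinate with loss $\frac\delta2w_2^2$, started at zero, makes $\delta$ the exact PL constant without changing either side.

Both violations are strict, so for fixed $N$ they persist for small $\sigma_z>0$. ∎

### C. Proof of Proposition 2

Use the one-dimensional loss of Appendix B with $N=m_b=1$ and $w^{(1)}=0$. Make device $k$ noisy if $a_k^{(1)}>1/2$ and quiet otherwise, so that (10) is an equality. Both $\hat g^{(1)}$ and $\varepsilon^{(1)}$ have mean zero, and $\Delta^{(1)}=\beta^{(1)}=0$. Since $w^{(2)}=-\eta\hat g^{(1)}$,

$$
\Delta^{(2)}=\frac{\eta^2L}2V^{(1)}=\frac{\eta^2L}2\left(\frac{\rho^{(1)}}{K^2}+M^{(1)}\right),
$$

which is the right side of (5). ∎
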